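# Feedback-Rate Limits of Asynchronous Model Predictive Control Under Small Model Mismatch: Tight Local Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent guarantees for asynchronous certainty-equivalence model predictive control (CE-MPC) depend on the longest interval between feedback times. This paper determines how far they can be improved. The nominal model is continuous and has a stabilizable linearization $(A,B)$ at the origin. The mismatch is time-varying, vanishes at the origin, and has Lipschitz constant $\varepsilon$. For deterministic schemes and $\varepsilon\to0$, we find the longest average interval compatible with local robust stability, including its leading constant. If $A$ has spectral radius above one, periodic CE-MPC is asymptotically optimal. If the spectral radius is one, it is not. When the largest unit-circle Jordan block has size $q\ge2$, bursts of feedback gain a factor $q$, and no scheme gains more. When $q=1$, no trigger improves CE-MPC to leading order, but the best event-triggered controller gains a factor $1+1/d$, where $d$ counts the unit-circle eigenvalues. Without differentiability, the gain from bursts can be unbounded.

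**Index Terms:** Nonlinear model predictive control, event-based control, fundamental limits, joint spectral radius

## I. Introduction

A predictive controller that measures the state only occasionally runs in open loop between measurements, and model errors accumulate in the meantime. Liu, Alan, Shi, and De Schutter [1] analyzed this effect for certainty-equivalence model predictive control (CE-MPC). They give a stability test and a competitive-ratio bound for all feedback sequences whose intervals are at most $M$. Their work extends results for exact models [4] and for feedback at every step [2]. In the latter setting, horizon-uniform bounds are also available [3]. Model-based networked control provides related tests for a given linear controller [5]. None of these results says how many measurements every controller needs.

Whether irregular feedback helps depends on the criterion. Alternating sampling intervals can stabilize a fixed loop that is unstable with either interval alone [6], and event triggering reduces the variance of a noisy integrator [7]. The known worst-case results for additive disturbances are negative. Even spacing is an optimal schedule for the $\ell_2$ gain [8]. Under regularity assumptions, event triggering cannot improve both that gain and the transmission rate [9].

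Converse results also exist for finite-rate channels. They cover uncertain plants [10] and the information carried by silence and timing [12], [13]. In the setting of [1], however, measurements are exact, and mismatch alone limits their value. A related limit, for uncertain actuation with feedback at every step, is the control capacity of [11].

Three questions therefore remain:

1. *What is the largest $M$ that a guarantee independent of the feedback mechanism could certify?*
2. *How much can be gained by choosing the mechanism, or the controller as well?*
3. *At which $M$ is near-optimal performance lost?*

We answer them asymptotically as the mismatch level $\varepsilon$ tends to zero. Stability is local, schemes are deterministic, and there is no additive noise, as in [1]. The contributions are as follows.

1. For continuous models with a stabilizable linearization of spectral radius at least one, Theorem 1 gives matching bounds for periodic, self-triggered, and event-triggered feedback. The best scheme improves on the best periodic one by a factor $1$, $q$, or $1+1/d$, according to the spectrum.
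2. For spectral radius one, Theorem 2 shows that the competitive ratio guaranteed by $M$ alone changes from $1+o(1)$ to unbounded at half the stability threshold. Irregular schemes approach their stability limits with ratio $1+o(1)$.
3. Theorem 3 gives a nondifferentiable model in the class of [1]. Periodic CE-MPC fails on it at intervals of order $\ln^2(1/\varepsilon)$, whereas a fixed irregular schedule succeeds with mean interval of order $\varepsilon^{-1/3}$.

Sections II and III set up the problem. Section IV studies open-loop error growth, and Section V derives the limits. Examples and conclusions follow in Sections VI and VII. The proofs are in the appendices.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|x\|_Q^2=x^\top Qx$, and $\rho(A)$ for the spectral radius. Throughout, $\Lambda=\ln(1/\varepsilon)$. Limits refer to $\varepsilon\to0$ unless stated otherwise.

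The positive constants $c$ and $C$ may change between occurrences. They depend only on the nominal model and the cost weights. The relation $a\asymp b$ means $cb\le a\le Cb$, and $a\sim b$ means $a/b\to1$.

### B. System Description

The plant is
$$x_{t+1}=f(x_t,u_t)+\Delta f_t(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U,\tag{1}$$
where $\mathcal U$ is closed and contains the origin in its interior. Following [1], the mismatch is any sequence of maps with $\Delta f_t(0,0)=0$ and
$$\|\Delta f_t(x,u)-\Delta f_t(x',u')\|\le\varepsilon(\|x-x'\|+\|u-u'\|).$$
The cost is $\mathcal J=\sum_{t\ge0}\ell(x_t,u_t)$, where $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ and $Q,R\succ0$.

The following assumption is in force everywhere except in Section VI-B and Appendix C.

**Assumption 1.** *The map $f$ is continuous, satisfies $f(0,0)=0$, and is differentiable at the origin with Jacobians $(A,B)$. This pair is stabilizable, and $\rho(A)\ge1$.*

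If $\rho(A)<1$, zero input is locally stabilizing for small $\varepsilon$, so no feedback is needed.

When $\rho(A)=1$, let $E$ be the real generalized eigenspace of the unit-circle eigenvalues, and let $\Pi$ be the spectral projection onto $E$. Let $q$ be the size of the largest Jordan block of these eigenvalues, and put
$$d=\dim E,\qquad H=\lceil\varepsilon^{-1/q}\rceil .$$

### C. Asynchronous Feedback Schemes

A *scheme* consists of a deterministic trigger and a deterministic controller. The trigger observes $x_0,\dots,x_t$ and decides whether $t$ is a feedback time. If it is, the controller receives this entire history. The input $u_t\in\mathcal U$ is any function of $t$ and of the data received up to time $t$. In particular, the controller may draw conclusions from silence.

The feedback times are $0=t_1<t_2<\cdots$, with inter-execution steps $m_j=t_{j+1}-t_j$. We set $t_j=\infty$ if there are fewer than $j$ feedback times. A scheme is *self-triggered* if $m_j$ is finite and determined at time $t_j$. It is *periodic* if all $m_j$ equal one fixed number. A *run* is a closed-loop trajectory of (1) for some mismatch.

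CE-MPC has a horizon $N$ and a terminal weight $P\succeq Q$. At time $t_j$ it minimizes
$$\sum_{k=0}^{N-1}\ell(\xi_k,\nu_k)+\|\xi_N\|_P^2\quad\text{subject to}\quad \xi_0=x_{t_j},\ \ \xi_{k+1}=f(\xi_k,\nu_k),\ \ \nu_k\in\mathcal U .$$
It then applies the first $m_j\le N-1$ inputs of a minimizer.

## III. Problem Formulation

**Definition 1.** *A scheme is* stabilizing *if there are $r,\Gamma>0$ such that every run with $\|x_0\|\le r$ satisfies $\mathcal J\le\Gamma\|x_0\|^2$. It* achieves the mean interval $\tau$ *if these runs also satisfy $\liminf_{j\to\infty}t_j/j\ge\tau$.*

The constants $r$ and $\Gamma$ may depend on the scheme and on $\varepsilon$. We study the supremum of the achievable mean intervals in four classes:

- $\tau_{\rm per}$: periodic feedback with any controller;
- $\tau_{\rm st}$: self-triggered feedback with any controller;
- $\tau_{\rm ce}$: CE-MPC with any horizon and any trigger;
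- $\tau_{\rm et}$: all schemes, including event-triggered ones.

In addition, let $M^*$ be the supremum of those $M$ for which some $N>M$ makes CE-MPC stabilizing under every fixed feedback sequence with $m_j\le M$. No guarantee of the form [1, Theorem 2] can certify more than $M^*$. By definition,
$$M^*\le\tau_{\rm per}\le\tau_{\rm st}\le\tau_{\rm et},\qquad M^*\le\tau_{\rm ce}\le\tau_{\rm et}.\tag{2}$$

The answers will be expressed through
$$g(t)=\max_{\|\Delta_i\|\le\varepsilon}\|(A+\Delta_{t-1})\cdots(A+\Delta_0)\|,\qquad \lambda=\lim_{t\to\infty}\frac{\ln g(t)}t,\qquad \tau_0=\frac{\Lambda}{\lambda}.$$
Thus $e^\lambda$ is the joint spectral radius of the $\varepsilon$-ball around $A$, and $g(t)\ge e^{\lambda t}$ by submultiplicativity. The time $\tau_0$ is how long growth at rate $\lambda$ takes to undo a contraction by the factor $\varepsilon$.

## IV. Analysis of Open-Loop Error Growth

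### A. Reduction to the Linearization

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t.\tag{3}$$

**Lemma 1 (Localization).** *Let $0<\varepsilon_-<\varepsilon<\varepsilon_+$.*

*(i) While $(x_t,u_t)$ is sufficiently small, every run satisfies (3) with $\|w_t\|\le\varepsilon_+(\|x_t\|+\|u_t\|)$.*

*(ii) For a stabilizing scheme and sufficiently small $x_0$, every closed-loop trajectory of (3) with $\|w_t\|\le\varepsilon_-\|x_t\|$ is a run.*

The rate $\lambda$ is positive by Proposition 1 below, and it is continuous in $\varepsilon>0$ [15]. We may therefore choose $\varepsilon_\pm\sim\varepsilon$ with $(\lambda(\varepsilon_\pm)-\lambda(\varepsilon))\,\tau_0(\varepsilon)\to0$. Replacing $\varepsilon$ by $\varepsilon_\pm$ then changes $\tau_0$, and $e^{\lambda t}$ for $t=O(\tau_0)$, only by factors $1+o(1)$. Accordingly, we drop the subscripts in the proofs.

A trajectory of (3) is called *admissible* if $\|w_t\|\le\varepsilon\|x_t\|$ for all $t$. Equivalently, $w_t=\Delta_tx_t$ with $\|\Delta_t\|\le\varepsilon$.

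Let $P_\infty$ be the stabilizing solution of the algebraic Riccati equation for $(A,B,Q,R)$.

**Lemma 2 (Planned Trajectories).** *There are $\beta\in(0,1)$, $C$, $N_0$, and numbers $\eta_N$ tending to zero as $N\to\infty$ with the following property. Let $N\ge N_0$, and let $x$ be sufficiently small, depending on $N$. Let $\nu_k$ be optimal CE-MPC inputs at $x$, and put $\zeta_0=x$ and $\zeta_{k+1}=A\zeta_k+B\nu_k$. Then, for $0\le k<N$,*
$$\|\zeta_k\|+\|\nu_k\|\le C\beta^k\|x\|,\tag{4}$$
$$\|\zeta_k\|_{P_\infty}\le\beta\|x\|_{P_\infty}\quad\text{if }k\ge1,\tag{5}$$
$$\sum_{i<k}\ell(\zeta_i,\nu_i)+\|\zeta_k\|_{P_\infty}^2\le(1+\eta_N)\|x\|_{P_\infty}^2.\tag{6}$$

The next estimate is the counterpart of [1, Lemma 1], with $g$ in place of the powers of a Lipschitz constant.

**Lemma 3 (Prediction Error).** *Let $x_k$ solve (3) with $\|w_k\|\le\varepsilon(\|x_k\|+\|u_k\|)$. Let $\zeta_k$ solve (3) with the same initial state and inputs, and with $w=0$. Then*
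$$\|x_k-\zeta_k\|\le\varepsilon\sum_{i<k}g(k-1-i)(\|\zeta_i\|+\|u_i\|).$$

### B. Worst-Case Growth

**Proposition 1 (Growth).** *If $\rho(A)>1$, then $\lambda\ge\ln\rho(A)$ and $\lambda\to\ln\rho(A)$. If $\rho(A)=1$ and $\varepsilon$ is small, then $\lambda\asymp1/H$, and*
$$g(t)\le CH^{q-1}e^{\lambda t}\ \ (t\ge0),\qquad g(t)\ge cH^{q-1}e^{\lambda t}\ \ (t\ge H).\tag{7}$$
*In the latter case, $g(t)\le C(t+1)^{q-1}$ also holds for $t\le cH$.*

The order $\varepsilon^{1/q}$ is familiar from eigenvalue perturbation theory [16]. What we need is the prefactor $H^{q-1}$ at the exact rate $\lambda$, uniformly in $t$ and $\varepsilon$. Every long interval incurs this prefactor once, and much shorter intervals avoid it. Bursts exploit this difference.

A bound at one prescribed time does not limit event triggering, because the trigger can wait until the state happens to be small. We need a trajectory that is large at all times. Put
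$$\chi=\begin{cases}1+1/d&\text{if }\rho(A)=1\text{ and }q=1,\\ 1&\text{otherwise.}\end{cases}$$

**Proposition 2 (Evasion).** *Fix $\delta\in(0,1)$, and let $\varepsilon$ be sufficiently small. For every $x_0$ and every input sequence, some admissible trajectory satisfies*
$$\|x_t\|\ge\varepsilon^{\chi+\delta}e^{(1-\delta)\lambda t}\|x_0\|\qquad\text{for all }t\ge1.\tag{8}$$
*If $\|u_t\|\le C\beta^t\|x_0\|$ with the constants of (4), then $\chi$ may be replaced by $1$.*

## V. Stability & Performance Limits Under Plant-Model Mismatch

### A. Stabilizing Schemes

**Proposition 3 (Constructions).** *Fix $\delta\in(0,1)$ and an integer $K\ge1$. For sufficiently small $\varepsilon$, the following schemes are stabilizing.*

*(i) Bounded intervals. CE-MPC with $N\ge\max\{N_0,M+1\}$ and any feedback sequence with $m_j\le M$. Here $M\le(1-\delta)\tau_0$ if $\rho(A)>1$, and $M\le(1-\delta)\tau_0/q$ if $\rho(A)=1$.*

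*(ii) Bursts, for $\rho(A)=1$. CE-MPC with a repeated cycle of $K$ intervals of length $m_{\rm s}$ and one of length $m_{\rm l}$, where*
$$m_{\rm s}=\lceil\Lambda/\ln(1/\beta)\rceil,\qquad m_{\rm l}=\lfloor(1-\delta)(K+1/q)\tau_0\rfloor,\qquad N>m_{\rm l}.$$

*(iii) Sweeps, for $\rho(A)=1$ and $q=1$. The controller constructed in Appendix B, with the trigger*
$$t_{j+1}=\min\{t\ge t_j+W:\ \|x_t\|\le\tfrac12\|x_{t_j}\|\},\qquad W=\Big\lfloor\Big(1+\frac{1-\delta}d\Big)\tau_0\Big\rfloor .$$
*For small initial states, all its intervals lie in $[W,W+H]$.*

The sweeping controller moves its predicted state through a grid that covers the possible prediction errors. At some grid point the prediction nearly cancels the error, and the trigger fires. The error barely drifts during $c/\varepsilon$ steps, so a grid in $d$ dimensions can have relative spacing of order $\varepsilon^{1/d}$.

Since $H=o(W)$, the resulting feedback is almost periodic. The price is an overshoot of up to $O(\varepsilon^{-1/d})$ relative to the latest measurement.

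### B. Tight Bounds

**Theorem 1 (Feedback-Rate Limits).** *Under Assumption 1, the quantities of Section III, divided by $\tau_0$, have the following limits as $\varepsilon\to0$.*

| Linearization | $M^*$ and $\tau_{\rm per}$ | $\tau_{\rm st}$ and $\tau_{\rm ce}$ | $\tau_{\rm et}$ |
|---|---|---|---|
| $\rho(A)>1$ | $1$ | $1$ | $1$ |
| $\rho(A)=1$, $q\ge2$ | $1/q$ | $1$ | $1$ |
| $\rho(A)=1$, $q=1$ | $1$ | $1$ | $1+1/d$ |

*In the first row, $\tau_0\sim\Lambda/\ln\rho(A)$. In the other two, $\tau_0\asymp\varepsilon^{-1/q}\Lambda$.*

With periodic feedback, CE-MPC is therefore as good as any controller to leading order. In the second row, describing the schedule only by $M$ loses the factor $q$, and schedules fixed in advance recover it. In the third row, the gain requires both event triggering and a controller other than CE-MPC.

For performance, let $V_\infty(x_0)$ be the optimal cost when the whole mismatch sequence is known. The local competitive ratio of a scheme is
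$$\mathcal R=\limsup_{x_0\to0}\ \sup_{\{\Delta f_t\}}\ \frac{\mathcal J}{V_\infty(x_0)}.$$

**Theorem 2 (Competitive Ratio).** *Let Assumption 1 hold with $\rho(A)=1$, fix $\delta\in(0,1)$, and let $\varepsilon\to0$.*

*(i) If $M\le(1-\delta)\tau_0/(2q)$, $N>M$, and $N\to\infty$, then CE-MPC has $\mathcal R\to1$, uniformly over feedback sequences with $m_j\le M$.*

*(ii) Schemes whose first interval is always at least $(1+\delta)\tau_0/(2q)$ have $\mathcal R\to\infty$, whatever the controller.*

*(iii) For each of $\tau_{\rm st}$, $\tau_{\rm ce}$, and $\tau_{\rm et}$, the corresponding class contains schemes that achieve $1-\delta$ times that mean interval and have $\mathcal R\to1$.*

The additional factor two is a transient effect. Finitely many early measurements remove it, but a bound that depends only on $M$ cannot account for them.

### C. Analysis Pipeline

Lemma 1 transfers both directions of the problem to (3). Lemmas 2 and 3, together with the upper bounds in Proposition 1, give the constructions. Comparing two trajectories under the same inputs gives the periodic and self-triggered converses. Restarting Proposition 2 at each feedback time gives the converses for arbitrary triggers.

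## VI. Examples

### A. Integrators

For $A=I_d$, we have $\lambda=\ln(1+\varepsilon)$. Hence $\tau_{\rm per}\sim\Lambda/\varepsilon$ and $\tau_{\rm et}\sim(1+1/d)\Lambda/\varepsilon$. For a scalar integrator, event triggering asymptotically halves the necessary feedback rate.

For a chain of $q\ge2$ integrators, $A=I+J$ with $J$ the upper shift matrix. Adding $\varepsilon$ to the lower-left entry gives $e^\lambda\ge1+\varepsilon^{1/q}$. Conversely, (11) below and $\|A^k\|\le\sum_{i<q}\binom ki$ give $1\le\varepsilon\sum_{i=1}^q(e^\lambda-1)^{-i}$. Thus $\lambda\sim\varepsilon^{1/q}$, and
$$M^*\sim\frac1q\,\varepsilon^{-1/q}\ln\frac1\varepsilon,\qquad \tau_{\rm ce}\sim\tau_{\rm et}\sim\varepsilon^{-1/q}\ln\frac1\varepsilon .$$
Measuring in pairs ($K=1$) already gains a factor approaching $(q+1)/2$.

For comparison, the test in [1, Theorem 2] requires $\alpha^{(2)}_{N,M}\varepsilon^2<1$. The formula for this coefficient in [1] gives $\alpha^{(2)}_{N,M}\ge(\sum_{k<M}\|A\|^{2k})^2$, because the Lipschitz constant of $f$ is at least $\|A\|$. That test therefore certifies only $M<1/\varepsilon$ in the first example and $M=O(\Lambda)$ in the second. For unconstrained linear models our constructions are global by homogeneity, so the improvement does not come from localization.

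### B. A Nondifferentiable Model

Identify $\mathbb R^2$ with $\mathbb C$, put $\eta=1/20$, and define
$$f(x,u)=F(x)+u,\qquad F(re^{\mathrm i\phi})=r(1+\eta|\sin\phi|)\,e^{\mathrm i(\phi-\eta\sin^3\phi)}.\tag{9}$$
Take $\mathcal U=\mathbb R^2$, $Q=P=I$, and $R=I/100$.

**Theorem 3 (Unbounded Gain).** *The model (9) is globally Lipschitz and satisfies Assumptions 1–3 of [1]. For small $\varepsilon$:*

*(i) periodic CE-MPC is not stabilizing for any period $M\ge C\ln^2(1/\varepsilon)$ and any $N>M$;*

*(ii) there is a fixed schedule with mean interval at least $c\varepsilon^{-1/3}$ under which CE-MPC with any $N>1/\varepsilon$ is globally exponentially stable for every mismatch.*

## VII. Conclusions and Future Work

Under Assumption 1 and small mismatch, the feedback rate needed for local stability is determined to leading order by $A$ and $\varepsilon$. The best guarantee based on the maximum interval is asymptotically optimal when $\rho(A)>1$. When $\rho(A)=1$, it loses exactly a factor $q$ or $1+1/d$. Over the Lipschitz class of [1], the loss is unbounded.

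Randomized schemes, additive noise, and the size of the region of attraction are not treated here and remain open.

## Appendix A: Details of Section IV

### A. Auxiliary Lemmas

*Proof of Lemma 1.* Part (i) follows from $f(x,u)-Ax-Bu=o(\|x\|+\|u\|)$.

For (ii), suppose that $x_0,\dots,x_t$ is the beginning of a run. Then $\ell(x_t,u_t)\le\Gamma\|x_0\|^2$. If $x_0$ is small enough, independently of $t$, the vector $p_t=x_{t+1}-f(x_t,u_t)$ therefore has norm at most $\varepsilon(\|x_t\|+\|u_t\|)$. The next step is realized by the mismatch
$$\Delta f_t(x,u)=\frac{\|x\|+\|u\|}{\|x_t\|+\|u_t\|}\,p_t,$$
taken to be zero if the denominator vanishes. Induction completes the proof. ∎

*Proof of Lemma 2.* First consider the unconstrained linear problem. The Riccati iterates starting from $P_0=P$ satisfy $P_k\succeq Q$. They converge to $P_\infty$, because $(A,B)$ is stabilizable and $Q,R\succ0$ [17]. Hence $P_k\preceq\gamma Q$ for some $\gamma>1$ and all $k$.

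The cost-to-go $\|\zeta_k\|^2_{P_{N-k}}$ thus contracts by a factor of at most $1-1/\gamma$ per step. This proves (4), and it proves (5) for $k$ above a fixed constant. For the remaining $k\ge1$, (5) follows from the same contraction and $P_{N-k}\to P_\infty$, after enlarging $\beta$. Inequality (6) follows from
$$\sum_{i<k}\ell(\zeta_i,\nu_i)+\|\zeta_k\|^2_{P_{N-k}}=\|x\|_{P_N}^2,\qquad \lim_{N\to\infty}\max_{k<N}\beta^{2k}\|P_{N-k}-P_\infty\|=0.$$

Now fix $N$ and let $x\to0$ in the nonlinear problem. Minimizers exist by continuity and coercivity. The optimal inputs of the linear problem are feasible and cost $O(\|x\|^2)$, so every minimizer is $O(\|x\|)$.

On inputs of this size, the two objectives differ by $o(\|x\|^2)$. The linear-quadratic objective is strongly convex, so the minimizers differ by $o(\|x\|)$. The finitely many inequalities (4)–(6) persist after a fixed enlargement of $C$ and $\beta$ and the addition of $1/N$ to $\eta_N$. ∎

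*Proof of Lemma 3.* Put $e_k=x_k-\zeta_k$. Split $w_k=\Delta_ke_k+w_k'$ with $\|\Delta_k\|\le\varepsilon$ and $\|w_k'\|\le\varepsilon(\|\zeta_k\|+\|u_k\|)$. Then iterate $e_{k+1}=(A+\Delta_k)e_k+w_k'$ from $e_0=0$. ∎

### B. Proof of Proposition 1

We use Barabanov's theorem [14], [15]. For a compact set of matrices with no common nontrivial invariant subspace, it provides a norm in which the largest one-step gain from every nonzero vector equals the joint spectral radius. A ball of matrices satisfies this hypothesis. Hence there is a norm with
$$\max_{\|w\|\le\varepsilon\|x\|}\|Ax+w\|_*=e^\lambda\|x\|_*.\tag{10}$$

Normalize it so that $\max_{\|x\|=1}\|x\|_*=1$, and let the maximum be attained at $v$. A supporting functional of $\|\cdot\|_*$ at $v$ has Euclidean norm at most one and takes the value one at $v$. It therefore equals $v^\top$, and
$$|v^\top x|\le\|x\|_*\le\|x\|.$$
By (10), there is an admissible zero-input trajectory $v_t$ with $v_0=v$ and $\|v_t\|_*=e^{\lambda t}$. We keep this notation in the remaining proofs.

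If $\rho(A)>1$, fix any $\rho'>\rho(A)$. In a suitable norm, all $A+\Delta$ have gain at most $\rho'$ once $\varepsilon$ is small. Thus $g(t)\le C_{\rho'}(\rho')^t$, while $g(t)\ge\rho(A)^t$. This proves the first assertion.

From now on let $\rho(A)=1$. Then $\varepsilon H^q\asymp1$ and $\|A^k\|\asymp\|A^k\Pi\|\asymp(k+1)^{q-1}$, while $A^k(I-\Pi)$ decays exponentially.

*Step 1: The rate.* In a suitable real basis, $A$ has a diagonal block $(I+J)\otimes\Omega$. Here $J$ is the $q\times q$ shift, and $\Omega$ is $\pm1$ or a planar rotation. Adding $c\varepsilon$ to the lower-left entry of $J$ produces an eigenvalue of modulus $1+(c\varepsilon)^{1/q}$. Hence $\lambda\ge c/H$.

By (10), $e^\lambda\|x\|_*\le\|Ax\|_*+\varepsilon\|x\|$. Iterating this inequality gives
$$\|x\|_*\le\varepsilon\sum_{k\ge0}e^{-\lambda(k+1)}\|A^kx\|.\tag{11}$$
At $x=v$ we obtain $1\le C\varepsilon(1+\lambda^{-q})$, so $\lambda\le C/H$.

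Inequality (11) also gives $\|(I-\Pi)x\|_*\le C\varepsilon\|x\|$, and hence $\|(I-\Pi)^\top v\|\le C\varepsilon$. For small $\varepsilon$, it follows that
$$\|\Pi^\top v\|\ge\tfrac12,\qquad\|\Pi v\|_*\ge\tfrac12.\tag{12}$$

*Step 2: Polynomial estimates.* On $E$, write $A=U(I+Z)$, where $U$ and $Z$ commute, $Z^q=0$, and $U$ is an isometry of an inner-product norm $|\cdot|$. Then $|A^k\Pi x|^2$ is a polynomial in $k$ of degree at most $2q-2$. Define
$$a(x)=\max_{0\le k<H}\|A^k\Pi x\|,\qquad b(p)=\max_{0\le k<H}\|(A^k\Pi)^\top p\|.$$

For large $H$, any set of at least $H/4$ integers in $[0,H)$ contains $2q-1$ nodes with mutual distances at least $cH$. By Lagrange interpolation, the value of the polynomial at any $k\ge0$ is at most $C(1+k/H)^{2q-2}$ times its maximum on these nodes. This has two consequences:

- $\|A^k\Pi x\|\le C(1+k/H)^{q-1}a(x)$ for all $k\ge0$.
- $\|A^kx\|\ge c_0a(x)$ for at least three quarters of the integers $k\in[0,H)$. Otherwise, for small $c_0$, interpolation on the exceptional set would contradict the definition of $a(x)$.

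The second statement also holds for $A^\top$ and $b$. The first statement and (11) give
$$\|x\|_*\le C\varepsilon\big(\|x\|+Ha(x)\big).\tag{13}$$

*Step 3: Steering.* We claim that, for all $x$ and $p$, some admissible zero-input trajectory from $x$ satisfies
$$|p^\top x_H|\ge c\,\varepsilon H\,a(x)\,b(p).\tag{14}$$
We may assume $a(x)b(p)>0$. At least half of the indices $k\in[0,H)$ satisfy both $\|A^kx\|\ge c_0a(x)$ and $\|(A^{H-1-k})^\top p\|\ge c_0b(p)$.

At these indices, let $w_k$ have length $\kappa\varepsilon a(x)$ and direction $\pm(A^{H-1-k})^\top p$, with one common sign that agrees with that of $p^\top A^Hx$. Put $w_k=0$ at the other indices. Then $\|x_k-A^kx\|\le C\kappa\varepsilon H^qa(x)\le C\kappa a(x)$.

For a small constant $\kappa$, we therefore have $\|x_k\|\ge\kappa a(x)$ at the selected indices, so the trajectory is admissible. All contributions to $p^\top x_H$ have the same sign, which proves (14).

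*Step 4: Upper bounds.* Take $p=v$ in (14), and use (12) and $|v^\top x_H|\le e^{\lambda H}\|x\|_*$. This gives
$$\|\Pi x\|\le a(x)\le CH^{q-1}\|x\|_*.$$
Every admissible zero-input trajectory from a unit vector thus satisfies
$$\|\Pi x_t\|\le CH^{q-1}e^{\lambda t},\qquad\|(I-\Pi)x_t\|\le C+C\varepsilon\max_{k\le t}\|x_k\|.$$
Taking maxima over time and absorbing the last term proves the upper bound in (7). The short-time bound follows in the same way from
$$\max_{k\le t}\|x_k\|\le C(t+1)^{q-1}\Big(1+\varepsilon t\max_{k\le t}\|x_k\|\Big).$$

*Step 5: Lower bound.* By Step 4, $\varepsilon\|v_s\|\le Ce^{\lambda s}/H$. Hence (13) gives $\varepsilon Ha(v_s)\ge ce^{\lambda s}$ for small $\varepsilon$. Follow $v_s$ until $s=t-H$. Then apply (14) with a unit vector $p$ for which $b(p)\ge cH^{q-1}$. ∎

### C. Proof of Proposition 2

The claim is trivial for $x_0=0$, so normalize $\|x_0\|=1$. Write $v_{t+1}=(A+\Delta_t)v_t$. For $\sigma\in[-1,1]$, choose $w_0=\sigma\varepsilon v$ and $w_t=\Delta_{t-1}x_t$ for $t\ge1$. This gives admissible trajectories
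$$x_{t+1}=z_{t+1}+\sigma\varepsilon v_t,\tag{15}$$
where $z_{t+1}$ does not depend on $\sigma$. In any norm, the set of $\sigma$ with $\|x_{t+1}\|<r$ has length at most $2r/(\varepsilon\|v_t\|)$.

**Case 1: $\rho(A)>1$, or $\rho(A)=1$ and $q\ge2$.** It suffices to show that
$$\sum_{t\ge0}\frac{e^{(1-\delta)\lambda t}}{\|v_t\|}\le\frac{C\Lambda}\delta.\tag{16}$$
The values of $\sigma$ that violate (8) then have total length at most $C\varepsilon^\delta\Lambda/\delta<2$. If $\rho(A)>1$, (16) follows from $\|v_t\|\ge e^{\lambda t}$.

Suppose now that $q\ge2$. Insert
$$\|A^kx\|\le C(k+1)^{q-1}|Z^{q-1}\Pi x|+C(k+1)^{q-2}\|x\|$$
into (11) to obtain
$$e^{\lambda t}\le C|Z^{q-1}\Pi v_t|+C\|v_t\|/H.$$

Let $1\le k\le H$. By (7), the perturbations acting between $v_t$ and $v_{t+k}$ have norm at most $Ce^{\lambda t}/H$. Since $Z^{q-2}A^k\Pi=U^k(Z^{q-2}+kZ^{q-1})\Pi$, variation of constants gives
$$k|Z^{q-1}\Pi v_t|\le C(\|v_t\|+\|v_{t+k}\|)+Ck^2e^{\lambda t}/H.$$
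Combining the last two displays shows that, for a small constant $\kappa$,
$$\|v_t\|+\|v_{t+k}\|\ge c\,k\,e^{\lambda t}\qquad(1\le k\le\kappa H).$$

Divide time into windows of length $\lfloor\kappa H\rfloor$. In a given window, let $t'$ minimize $\|v_t\|$. The last inequality and $\|v_t\|\ge e^{\lambda t}$ give $\|v_t\|\ge c(1+|t-t'|)e^{\lambda t}$ throughout that window. The $l$-th window thus contributes at most $Ce^{-c\delta l}\ln H$ to the sum, and (16) follows.

**Case 2: $\rho(A)=1$, $q=1$, and decaying inputs.** Put $k_0=\lceil3\Lambda/\ln(1/\beta)\rceil$. Applying the length estimate in the norm $\|\cdot\|_*$, we find $\sigma$ such that $\|x_t\|_*\ge\varepsilon/(2k_0)$ for $1\le t\le k_0$.

From time $k_0$ on, let $w_t$ attain the maximum in (10). Then $\|x_{t+1}\|_*\ge e^\lambda\|x_t\|_*-\|Bu_t\|$, so
$$\|x_t\|\ge e^{\lambda(t-k_0)}\Big(\frac{\varepsilon}{2k_0}-C\varepsilon^3\Big)\qquad(t\ge k_0).$$
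Since $\lambda k_0\to0$, this proves (8) with $1$ in place of $\chi$.

**Case 3: $\rho(A)=1$, $q=1$, and arbitrary inputs.** The fastest growth may occur in only one direction, and a thin set of states is easy to sweep. We therefore alternate growth with a phase that spreads the state over all directions of $E$.

*Step 1: Growth phase.* Choose $C_A$ such that $\|A^k\|\le C_A$ for $k\ge0$ and $\|(A|_E)^k\|\le C_A$ for all $k\in\mathbb Z$. Let $|\cdot|_{\rm s}$ be a norm on $\ker\Pi$ in which $A$ is a strict contraction.

On the cone $|(I-\Pi)x|_{\rm s}\le|\Pi x|$, any $A+\Delta$ multiplies $|\Pi x|$ by at least $1-C\varepsilon$. The new stable component has norm at most $(1-c+C\varepsilon)|\Pi x|$. The cone contains $E$, and it is therefore invariant for small $\varepsilon$.

Let $s$ be an integer to be fixed below, and put $T=(s+2)H$ and $G=e^{\lambda sH}$. Let $\bar v=\Pi v/\|\Pi v\|$, so that $\|\bar v\|_*\ge c$ by (12). For $t<sH$, choose $\Delta_t$ to attain (10) along a zero-input trajectory from $\bar v$. For $sH\le t<T$, put $\Delta_t=0$.

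Let $\Phi_t=(A+\Delta_{t-1})\cdots(A+\Delta_0)$. The cone property and (7) give
$$\|\Phi_t\bar v\|\ge c_1G,\qquad\|\Phi_t\|\le C_1G\qquad(sH\le t\le T),$$
$$\|\Phi_ty\|\ge c_s\|y\|\qquad(y\in E,\ 0\le t\le T).\tag{17}$$
Only constants with the subscript $s$ depend on $s$.

*Step 2: Spreading phase.* A *disc* of radius $S$ is a set $z+\{y\in E:\|y\|\le S\}$ with $z\in\mathbb R^n$. Start an epoch of length $T$ from such a disc, and count time from the start of the epoch. Under $w_t=\Delta_tx_t$ and the given inputs, the states are $z_t+\Phi_ty$.

Put $D=c_1GS/6$. At each time in $[sH,T)$, at least one of the two points $y=\pm S\bar v/2$ gives a state of norm at least $3D$. One of them does so on a set $\mathcal I$ of exactly $H$ such times.

Let $\mathcal Y\subset E$ be the ball around that point with radius $\vartheta S$, where $\vartheta=c_1/(6C_1)\le1/6$. For $y\in\mathcal Y$ and $t\in\mathcal I$, the state has norm at least $2D$.

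For $\theta\in E$ with $\|\theta\|\le D/C_A$, now apply
$$w_t=H^{-1}(A|_E)^{t+1-T}\theta\qquad(t\in\mathcal I).$$
This displaces each state by at most $D$, and $\|w_t\|\le D/H\le\varepsilon D$. The trajectory is therefore admissible, and it ends at $z_T+\Phi_Ty+\theta$.

For each $y\in\mathcal Y$, the endpoints thus fill a disc of radius $c_2GS$, where $c_2=c_1/(6C_A)$. Since $\lambda H\asymp1$, we can fix $s$, depending on $\delta$ but not on $\varepsilon$, such that $c_2G\ge e^{(1-\delta)\lambda T}$.

*Step 3: Backward induction.* Epoch $k$ starts at time $1+kT$ and is assigned the radius $S_k=\varepsilon(c_2G)^k$. During this epoch, the right-hand side of (8) is at most $C_s\varepsilon^{1/d+\delta}S_k$.

For fixed $\theta$ and $t$, (17) shows that the fraction of $y\in\mathcal Y$ violating (8) is at most $C_s\varepsilon^{1+d\delta}$. An epoch has at most $C_s/\varepsilon$ steps. Hence the fraction of pairs $(y,\theta)$ with a violation during the epoch is at most $C_s\varepsilon^\delta$.

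Fix an integer $\bar k$. Call a state at time $1+kT$ *safe* if some admissible continuation satisfies (8) at the times $1+kT,\dots,\bar kT$. The safe states form a closed set, because the constraints are closed and finite continuations from a bounded set are bounded.

We claim that safe states fill at least the fraction $\vartheta^d/2$ of every disc of radius $S_k$. For $k=\bar k$, every state is safe. Suppose that the claim holds for $k+1$.

By Markov's inequality, for at least half of the $y\in\mathcal Y$, the fraction of $\theta$ causing a violation in epoch $k$ is at most $2C_s\varepsilon^\delta$. For small $\varepsilon$, this is less than $\vartheta^d/2$. For each such $y$, some $\theta$ therefore avoids all violations and ends in a safe state. Since $\mathcal Y$ corresponds to the fraction $\vartheta^d$ of the disc, the claim holds for $k$.

The first perturbation $w_0$ reaches a whole disc of radius $S_0=\varepsilon$, and hence a safe state. Letting $\bar k\to\infty$ and taking a diagonal subsequence gives the required trajectory. ∎

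## Appendix B: Details of Section V

### A. Proof of Proposition 3

In each construction, a cycle of bounded length contracts a fixed norm of the state. Within a cycle, the states and inputs are bounded by a multiple, depending on $\varepsilon$, of the initial state of that cycle. For sufficiently small $x_0$, induction then shows that the inputs lie in $\mathcal U$, that Lemmas 1 and 2 remain applicable, and that the run decays exponentially. It thus suffices to prove the contraction.

Put $\bar g(k)=\max_{i\le k}g(i)$. For CE-MPC, Lemma 3 and (4) give
$$\|x_{t_j+k}-\zeta_k\|\le C\varepsilon\bar g(k)\|x_{t_j}\|\qquad(k\le m_j).\tag{18}$$

*(i)* If $\rho(A)=1$, then $\varepsilon\bar g(M)\le Ce^{\lambda M}/H\le C\varepsilon^{\delta/q}$. If $\rho(A)>1$, choose $\rho'>\rho(A)$ with $(1-\delta)\ln\rho'<\ln\rho(A)$. Then $\varepsilon\bar g(M)\le C_{\rho'}\varepsilon(\rho')^M\to0$. In both cases, (5) and (18) show that each interval multiplies $\|\cdot\|_{P_\infty}$ by at most $(1+\beta)/2$.

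*(ii)* Since $\beta^{m_{\rm s}}\le\varepsilon$, an interval of length $m\ge m_{\rm s}$ multiplies the norm by at most $C\varepsilon\bar g(m)$. By Proposition 1, one cycle multiplies it by at most
$$(C\varepsilon\Lambda^{q-1})^K\cdot C\varepsilon^{1/q}e^{\lambda m_{\rm l}}\le C^{K+1}\Lambda^{K(q-1)}\varepsilon^{\delta(K+1/q)}\to0.$$

*(iii)* Count time from the latest feedback. All inputs are scaled by the norm of the measured state, so we may assume $\|x_0\|=1$. Put $S=\varepsilon e^{\lambda W}\asymp\varepsilon^{-(1-\delta)/d}$, which exceeds one for small $\varepsilon$.

The controller applies the sum of the inputs of two nominal trajectories of (3), and its prediction is $\zeta=\zeta'+\zeta''$. The trajectory $\zeta'$ starts at $x_0$ and follows a fixed stabilizing linear feedback. The trajectory $\zeta''$ stays at zero, with zero input, until time $W$.

Let $e_t=x_t-\zeta_t$ and $y_t=(A|_E)^{-t}\Pi e_t$. By Lemma 3 and (7), $\|y_W\|\le C_2S$ for a constant $C_2$.

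In orthonormal coordinates on $E$, place a uniform grid on $[-2C_2S,2C_2S]^d$ with $k=\lfloor(\kappa/\varepsilon)^{1/d}\rfloor$ points per side, including the endpoints. The constant $\kappa\le1/n$ is fixed below. List the grid points $z_1,\dots,z_{k^d}$ lexicographically, and require
$$\zeta''_{W+ni}=-A^{W+ni}z_i\qquad(1\le i\le k^d).$$
By stabilizability, $E$ lies in the reachable subspace. These transfers are therefore possible with states and inputs of norm at most $CS$. The sweep lasts $nk^d\le H$ steps.

Suppose that the trigger has not yet fired. Lemma 3 and (7) give $\|e_t\|\le CS$ until the end of the sweep. Consequently,
$$\|w_t\|\le C\varepsilon S,\qquad\|y_{t+1}-y_t\|\le C\varepsilon S,\qquad\|(I-\Pi)e_t\|\le C\varepsilon S,$$
with constants independent of $\kappa$. Choose $\kappa$ so small that $y_t$ moves by at most $C_2S$ during the sweep. It then stays in the cube.

A *layer* consists of the $k^{d-1}$ grid points with a common first coordinate. While one layer is scanned, $y_t$ moves by at most $CS/k$. At the start of each layer, subtract the first coordinate of $y_t$ from that of the layer. This difference is nonpositive for the first layer and nonnegative for the last, and it changes by at most $CS/k$ between consecutive layers.

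For some layer, the difference therefore has modulus at most $CS/k$. Let $z_i$ be the grid point of that layer nearest to the value of $y$ at the start of the layer. At $t=W+ni$, we have $\|y_t-z_i\|\le CS/k$ and
$$x_t=A^t(y_t-z_i)+(I-\Pi)e_t+\zeta_t'.$$
Since $\|\zeta'_t\|\le\varepsilon$ for $t\ge W$, we obtain $\|x_t\|\le CS\varepsilon^{1/d}\le C\varepsilon^{\delta/d}\le\frac12$. The trigger therefore fires by time $W+H$, and the cycle halves the norm. ∎

### B. Proof of Theorem 1

The lower bounds follow from Proposition 3 and (2). In particular, the burst schedule has mean interval at least $(1-\delta)\frac{K+1/q}{K+1}\tau_0$. Let $\varepsilon\to0$ first, and then let $\delta\to0$ and $K\to\infty$.

For the upper bounds, take a stabilizing scheme and a small $x_0\ne0$. By Lemma 1, the trajectories constructed below are runs, so they must converge to zero.

*Self-triggered and periodic schemes.* At time $t_j$, the length $m_j$ and all inputs of the interval are determined. Take a product and a unit vector $y$ that attain $g(m_j-1)$. Apply $w_{t_j}=\pm\varepsilon\|x_{t_j}\|y$, followed by the perturbation matrices of that product.

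The two endpoints are at distance $2\varepsilon g(m_j-1)\|x_{t_j}\|$. Hence one choice of sign gives
$$\|x_{t_{j+1}}\|\ge\varepsilon g(m_j-1)\|x_{t_j}\|.$$
Iterating and using $g(t)\ge e^{\lambda t}$ yields $\limsup_j t_j/j\le\tau_0+1$.

For a period $M$, convergence requires $\varepsilon g(M-1)<1$. If $\rho(A)=1$, then (7) forces $M\le H$ or $\lambda(M-1)\le\ln H+C$. In both cases $M\le(1/q+o(1))\tau_0$.

*Arbitrary schemes.* At each feedback time, consider the inputs that the controller would apply if it never received feedback again. Follow the trajectory of Proposition 2 for these inputs until the trigger fires. It must fire, since otherwise the state diverges. Repeating this gives
$$\|x_{t_j}\|\ge\varepsilon^{(\chi+\delta)(j-1)}e^{(1-\delta)\lambda t_j}\|x_0\|.$$
The state is bounded, so $\limsup_j t_j/j\le\frac{\chi+\delta}{1-\delta}\tau_0$. Since $\delta$ is arbitrary, $\tau_{\rm et}\le(\chi+o(1))\tau_0$.

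*CE-MPC.* Horizons below $N_0$ give bounded intervals. For $N\ge N_0$, extend each plan by zero inputs. By (4), the preceding argument applies with $\chi$ replaced by $1$.

The orders of $\tau_0$ follow from Proposition 1. ∎

### C. Proof of Theorem 2

Write $V(x)=\|x\|_{P_\infty}^2$. Near the origin, the Bellman inequality of the linear problem gives
$$V(x_t)\le\ell(x_t,u_t)+V(Ax_t+Bu_t)\le(1+C\varepsilon)\ell(x_t,u_t)+V(x_{t+1}).$$
For small $x_0$, any trajectory of cost at most $2V(x_0)$ stays near the origin and converges to it. Summing the inequality gives a lower bound on its cost. A stabilizing linear feedback gives an upper bound on $V_\infty$. Thus, uniformly in the mismatch,
$$V(x_0)/(1+C\varepsilon)\le V_\infty(x_0)\le C\|x_0\|^2.\tag{19}$$

*(i)* By (7) and (18),
$$\sum_{k\le m_j}\|x_{t_j+k}-\zeta_k\|^2\le CH^{-1}e^{2\lambda M}\|x_{t_j}\|^2\le C\varepsilon^{\delta/q}\|x_{t_j}\|^2.$$
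Together with (4), (6), and the Cauchy–Schwarz inequality, this yields
$$\sum_{t=t_j}^{t_{j+1}-1}\ell(x_t,u_t)+V(x_{t_{j+1}})\le V(x_{t_j})+o(1)\|x_{t_j}\|^2.$$
The contraction in Proposition 3(i) gives $\sum_j\|x_{t_j}\|^2\le C\|x_0\|^2$. Summing over $j$ gives $\mathcal J\le(1+o(1))V(x_0)$, and (19) completes the argument.

*(ii)* We may assume $\mathcal R<\infty$. By (19), the cost bound used in Lemma 1(ii) then holds for small $x_0\ne0$. Put $M=\lceil(1+\delta)\tau_0/(2q)\rceil\le CH\Lambda$.

Up to time $M$, use the two trajectories (15) with $\sigma=\pm1$, scaled by $\|x_0\|$. One of them has cost at least
$$c\,\varepsilon^2\|x_0\|^2\sum_{t<M}\|v_t\|^2.$$
By (11), $\|A^kw\|_*\le C\Lambda^{q-1}\|w\|$ for $k\le M$. Variation of constants therefore gives
$$e^{\lambda M}=\|v_M\|_*\le C\Lambda^{q-1}\Big(1+\varepsilon\sum_{t<M}\|v_t\|\Big).$$
The Cauchy–Schwarz inequality and (19) now imply
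$$\mathcal R\ge\frac{c\,e^{2\lambda M}}{\Lambda^{2q-2}M}\ge c\,\varepsilon^{-\delta/q}\Lambda^{1-2q}\to\infty.$$

*(iii)* Take a scheme from Proposition 3 that achieves the required mean interval, and let $\Gamma$ be its cost constant. Precede it by $k$ steps of CE-MPC with $m_j=1$ and $N\to\infty$. If the scheme is itself CE-MPC, use the same horizon.

By the proof of (i), these steps cost at most $(1+o(1))V(x_0)$ and contract the state geometrically. Choose $k$ so large that $\Gamma\|x_k\|^2\le\varepsilon V(x_0)$. The class and the mean interval are unchanged, and $\mathcal R\to1$ by (19). ∎

## Appendix C: Proof of Theorem 3

Write $F(x)-x=x\psi(\phi)$. Then $|\psi|\le2\eta$, and $\psi$ has Lipschitz constant at most $\eta+3\eta(1+\eta)$. Hence $F-\mathrm{id}$ has Lipschitz constant at most $6\eta+3\eta^2<\frac12$. It follows that $F$ is a Lipschitz bijection with a $2$-Lipschitz inverse. Moreover, $\|x\|\le\|F(x)\|\le1.05\|x\|$.

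The input $-F(x)$ reaches the origin in one step. This verifies the cost-controllability and terminal-cost assumptions of [1], with both constants equal to $1/64$. Comparing the tail of any optimal plan with this input gives $\|\xi_{k+1}\|^2+\|\nu_k\|^2/100\le\|F(\xi_k)\|^2/100$. Therefore, for every horizon,
$$\|\xi_k\|\le8^{-k}\|\xi_0\|,\qquad\|\nu_k\|\le2\cdot8^{-k}\|\xi_0\|.$$

By homogeneity, we normalize the latest measured state to have norm one. Let $k_0=O(\Lambda)$ be the least integer with $4^{-k_0}\le\varepsilon^2/2$.

*(i)* Let the first perturbation range over the ball of radius $\varepsilon$, and let the next $k_0-1$ perturbations vanish. Since $F^{-1}$ is $2$-Lipschitz, the possible values of $x_{k_0}$ cover the ball of radius $\varepsilon2^{1-k_0}$ around $\xi_{k_0}$. We can thus arrange $x_{k_0}=\mathrm i\,\varepsilon2^{-k_0}$, which has norm at least $\varepsilon^2/3$.

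All remaining inputs have norm at most $\varepsilon\|x_{k_0}\|$. Since $F$ never decreases norms, the mismatch can cancel them. The state then follows $F$, starting from the angle $\phi_0=\pi/2$.

The angles stay in $(0,\pi/2]$ and satisfy $\phi_{l+1}\ge\phi_l(1-\eta\phi_l^2)$. Since $(1-a)^{-2}\le1+3a$ for $0\le a\le1/8$, we obtain $\phi_{l+1}^{-2}\le\phi_l^{-2}+3\eta$. Hence $\phi_l\ge(1+l)^{-1/2}$, and $l$ steps multiply the norm by at least $e^{c\sqrt l}$.

For $M\ge C\Lambda^2$, this gives $\|x_M\|\ge2$. Repeating the construction in every interval makes the state diverge.

*(ii)* Consider an interval of length $T=\lfloor1/\varepsilon\rfloor$. Up to time $k_0$, the norm is at most $\varepsilon^{-C}$. From then on, $\|\nu_k\|\le\varepsilon$.

Consider any later stretch of times on which $\|x_k\|\ge1$. On this stretch, $\|x_{k+1}-F(x_k)\|\le3\varepsilon\|F(x_k)\|$. With angles taken in $[-\pi,\pi]$, it follows that
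$$|\phi_{k+1}|\le|\phi_k|-\eta|\sin\phi_k|^3+5\varepsilon,\qquad\ln\frac{\|x_{k+1}\|}{\|x_k\|}\le\eta|\sin\phi_k|+3\varepsilon .$$
Summing the first inequality over the stretch gives $\sum|\sin\phi_k|^3\le C$. Hölder's inequality then gives $\sum|\sin\phi_k|\le CT^{2/3}$.

A maximal stretch starts either at time $k_0$ or at a state of norm at most $2$. Throughout the interval, the norm is therefore at most $\exp(C\varepsilon^{-2/3})$.

An interval of length one multiplies the norm by at most $\frac18+3\varepsilon\le\frac12$. Form a cycle from one interval of length $T$ and $\lceil C'\varepsilon^{-2/3}\rceil$ intervals of length one. For a sufficiently large constant $C'$, this cycle halves the norm from every initial state. Its mean interval is at least $c\varepsilon^{-1/3}$. ∎
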